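# Information Without Optimism: Thompson Sampling and Its Multi-Step Information Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. (2023) bound the multi-step information ratio of Thompson sampling in "ring" Markov decision processes, subject to a conjecture that sampled values are optimistic at the states the agent visits. We refute the conjecture in their setting. We also refute the inequality they derive from it. Under their uniform prior, the ratio of squared shortfall to the information gained in the rest of the episode can be nearly linear in the number of actions, rather than logarithmic. Counting information from the next episode repairs the argument. For independent Dirichlet priors with parameters at least one, and episodes of duration $\tau$, the $\tau$-information ratios of an episode sum to at most $10\tau^3\ln(2\mathcal{SA})$. This improves the earlier, conditional bound on the sum by a factor of order $\tau^2$. It is tight up to a logarithm for the uniform prior, and up to a constant for suitable beta priors.

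# 1 Introduction

*"Optimism in the face of uncertainty."*

Thompson sampling is often counted among the followers of this maxim. At the start of an episode, the agent samples a model whose optimal value is correct on average. It then steers toward states that the model favors. One would expect it to arrive at states that it overvalues.

However, the agent steers with the sampled dynamics and moves with the true ones. When a sample makes a destination attractive, the agent may pay for untested actions that promise to get there more reliably, and so fail to get there at all. It can then visit a state almost exclusively in episodes in which it undervalues that state.

## 1.1 Optimism and Information

The information ratio of Russo and Van Roy (2016) compares squared regret with information gain. Thompson sampling for episodic problems goes back to Strens (2000), and its regret has been studied by Osband et al. (2013), Osband and Van Roy (2017), and Goo and Hong (2026), among others. Lu and Van Roy (2019) and Hao and Lattimore (2022) relate the regret of a whole episode to the information gained in that same episode.

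Lu et al. (2023) introduce a finer quantity, the $\tau$-information ratio, which charges the shortfall at each timestep to the information gained over the *following* $\tau$ timesteps. Episode-level results do not directly control it, because information gained earlier in the episode no longer counts. To bound it for Thompson sampling, Lu et al. assume an optimism conjecture, which they support with over a million numerical tests and leave open. We settle the conjecture and determine how far their bound can be improved.

## 1.2 Preview

Chapter 2 presents the setting. Chapter 3 gives three counterexamples.

- Under the uniform prior, the conjecture fails with two actions and three timesteps, already in the second episode (Theorem 3.1).
- With four actions and a suitable beta prior, squared shortfall can exceed the information gained in the rest of the episode by a factor exponential in $\tau$ (Theorem 3.3).
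- Under the uniform prior, for large $\tau$ and $\tau^4\le\mathcal A\le(5/4)^\tau$, this factor can be of order $\mathcal A/(\tau\ln\mathcal A)$ or more, while optimism fails by a constant margin (Theorem 3.4).

Chapter 4 shows that the $\tau$-information ratio is nevertheless small for independent Dirichlet priors with parameters at least one (Theorem 4.1). The proof replaces information that has already been gained with information from the same phases of the next episode. We then show that this bound and Theorem 3.4 are both nearly tight.

# 2 Environments and Agents

Information is measured in nats, and $\mathcal S$ and $\mathcal A$ denote both sets and their cardinalities.

## 2.1 Episodic and Ring MDPs

An *episodic MDP* has $\mathcal A\ge2$ actions and $\mathcal S\ge3$ states, divided into phases $0,\dots,\tau-1$, where $\tau\ge2$. Each episode starts at a fixed state $s_0$. A state-action pair in a phase $k<\tau-1$ has a known set of $d(s,a)\ge2$ successors in phase $k+1$. The last phase returns to $s_0$. Rewards $r(s,a,s')\in[0,1]$ are known.

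The environment is identified by its transition probabilities $\rho$. We assume throughout that the rows $\rho(\cdot|s,a)$ are independent and Dirichlet distributed, with all parameters at least one.

A *ring MDP* is the special case with states $(i,k)\in\mathbb Z_M\times\{0,\dots,\tau-1\}$, where $M\ge3$ and $s_0=(0,0)$. The state moves *up* to $(i+1,k+1)$ with probability $p_{s,a}$, and otherwise *down* to $(i-1,k+1)$. Each $p_{s,a}$ is beta distributed. Under the *uniform prior*, each is uniform on $[0,1]$. This is the setting of Lu et al. (2023, Section 4.5.2).

For a model $\sigma$, let $V_\sigma$ and $Q_\sigma$ be the optimal values for the remainder of the episode. Let $\pi_\sigma$ be a greedy policy, with ties resolved by a fixed rule.

## 2.2 Thompson Sampling

Let $H_t$ be the history at time $t$. At the start of episode $\ell=0,1,\dots$, the agent draws $\hat\rho_\ell$ from the posterior and follows $\pi_{\hat\rho_\ell}$ for $\tau$ timesteps. Write $\bar\rho_\ell=\mathbb E[\rho|H_{\ell\tau}]$. We use three standard facts, which hold for any agent whose policy in an episode is a function of its sample.

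- **(F1)** Given everything the agent has observed or sampled, the rows of $\rho$ are independent Dirichlet vectors, with parameters increased by the observed counts.
- **(F2)** For $j\le\ell$, the pairs $(H_{j\tau},\hat\rho_\ell)$ and $(H_{j\tau},\rho)$ have the same distribution. In particular, every sample is distributed according to the prior.
- **(F3)** Given $H_{\ell\tau}$ and $\hat\rho_\ell$, the trajectory of episode $\ell$ is distributed as if the policy were run in $\bar\rho_\ell$. This holds because no row is used twice in an episode.

## 2.3 Shortfall and Information Gain

The expected shortfall at time $t$ and the information gain between times $t$ and $u$ are
$$\Delta_t=\mathbb E[V_\rho(S_t)-Q_\rho(S_t,A_t)],\qquad I_{t,u}=\mathbb I(\rho;H_u\mid H_t).$$
For $t$ in episode $\ell$, we call $\Delta_t^2/I_{t,(\ell+1)\tau}$ the *within-episode ratio*. The *$\tau$-information ratio* is
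$$\Gamma_{\tau,t}=\frac{\Delta_t^2}{I_{t,t+\tau}/\tau}.$$
For a learning target $\chi$ determined by $\rho$, let $I^\chi_{t,u}=\mathbb I(\chi;H_u|H_t)\le I_{t,u}$. Given tolerances $\epsilon_t\ge0$, the ratio used by Lu et al. is $\Gamma_{\tau,\epsilon,t}=\tau(\Delta_t-\epsilon_t)_+^2/I^\chi_{t,t+\tau}$.

By the chain rule and (F1), $I_{t,u}$ is a sum over timesteps of the expected information that one transition reveals about its own row. The following lemma, proved in Appendix A, controls these terms.

**Lemma 2.1.** *Let $p$ be Dirichlet distributed with parameters $\alpha_1,\dots,\alpha_d\ge1$, where $d\ge2$. Let $n=\sum_i\alpha_i$ and $\bar p=\mathbb E[p]$, and let $y$ be drawn from $p$. Then:*

1. $\dfrac{d-1}{3n}\le\mathbb I(p;y)\le\dfrac{d-1}{n+1}$;
2. $\mathbb E\exp\Big(\dfrac{n\,\mathbf d_{\rm KL}(\bar p\|p)}{2(d-1)}\Big)\le2$;
3. $\mathbf d_{\rm KL}(\mathbb E[p|y]\,\|\,\bar p)\le\dfrac1{n+1}$ *for every value of $y$.*

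In a ring MDP with the uniform prior, it follows that a single state-action pair contributes at most
$$\sum_{i=0}^{L-1}\frac1{i+3}\le\ln L\tag{1}$$
nats over $L\ge2$ episodes.

## 2.4 The Optimism Conjecture

Lu et al. (2023, Appendix A.2) conjecture that, in a ring MDP with the uniform prior,
$$\mathbb E[V_{\hat\rho_\ell}(S_t)-V_\rho(S_t)\mid H_{\ell\tau}]\ge0$$
at every time $t$ of every episode $\ell$. We will show that even the unconditional expectation
$$G_t=\mathbb E[V_{\hat\rho_\ell}(S_t)-V_\rho(S_t)]$$
can be negative.

Their learning target $\chi$ rounds each $p_{s,a}$ up to a multiple of $\delta\in\{1/2,1/3,\dots\}$. Assuming the conjecture, they prove in their Appendix A.3 that
$$\big(\Delta_t-g(\delta)\tau^2\big)_+^2\le6\tau^3\ln\frac{2\mathcal{SA}}\delta\;I^\chi_{t,(\ell+1)\tau},\tag{2}$$
where $g(\delta)=3\delta+\sqrt{6\max\{3,\ln(2/\delta)\}\,\delta\ln(2\mathcal{SA}/\delta)}$. They deduce that, with $\epsilon_t=g(\delta)\tau^2$,
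$$\Gamma_{\tau,\epsilon,t}\le6\tau^4\ln(2\mathcal{SA}/\delta).\tag{3}$$

# 3 Optimism

Some rewards in our examples are negative. An increasing affine map brings them into $[0,1]$ without changing the agent's behavior. Except in Theorem 3.1, this map simply adds $1/2$, which leaves $G_t$ and $\Delta_t$ unchanged.

## 3.1 A Smallest Counterexample

Lu et al. observe that the conjecture holds with equality in the first and last phases. It also holds with equality throughout episode $0$, where the mean dynamics do not depend on the action. It fails in the first remaining case.

**Theorem 3.1 (failure of optimism).** *For every $\ell\ge1$, there is a ring MDP with $\tau=3$, two actions, and the uniform prior for which $G_{3\ell+1}<0$.*

*Proof.* Let $s^+$ and $s^-$ be the successors of $s_0$, and fix $\eta\in(0,1)$. All rewards are zero except those in the table.

| state | action | reward if up | reward if down |
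|---|---|---|---|
| $s_0$ | 1 | $\eta$ | $\eta-2$ |
| $s_0$ | 2 | $0$ | $2$ |
| $s^+$ | 1 | $1$ | $0$ |
| $s^+$ | 2 | $-1$ | $-1$ |

Write $p_a=p_{s_0,a}$ and $q=p_{s^+,1}$. Then $V_\rho(s^+)=q$, $V_\rho(s^-)=0$, and
$$Q_\rho(s_0,1)=\eta+q-(1-p_1)(2+q),\qquad Q_\rho(s_0,2)=q+(1-p_2)(2-q).$$
Up to a null set, action 1 is therefore optimal exactly on
$$E=\{(1-p_1)(2+q)+(1-p_2)(2-q)<\eta\},\qquad\mathbb P(\rho\in E\mid q)=\frac{\eta^2}{2(4-q^2)}.$$
Using hats for the sample and bars for the posterior means in episode $\ell$,
$$\begin{aligned}
G_{3\ell+1}&\overset{(a)}=\mathbb E\big[\bar p_{A_{3\ell}}(\hat q-\bar q)\big]\\
&\overset{(b)}=\mathbb E\big[\mathbf 1\{\hat\rho_\ell\in E\}(\bar p_1-\bar p_2)(\hat q-\bar q)\big]\\
&\overset{(c)}=\mathbb E\big[\mathbf 1\{\rho\in E\}(\bar p_1-\bar p_2)(q-\bar q)\big],
\end{aligned}$$
where (a) follows from (F1), (b) subtracts $\mathbb E[\bar p_2(\hat q-\bar q)]=0$, and (c) follows from (F2).

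Fix $\rho\in E$ and let $\eta\to0$. During the first $\ell$ episodes, posterior densities are bounded by a constant that depends only on $\ell$. Each sample therefore lies in $E$ with probability $O(\eta^2)$. Also, $p_2\ge1-\eta$. Outside an event of probability $O(\eta)$, each of these episodes thus uses action 2, reaches $s^+$, and yields one Bernoulli($q$) observation.

In that case $\bar p_1=1/2$ and $\bar p_2=(\ell+1)/(\ell+2)$. After $\ell$ Bernoulli($q$) observations, $q-\bar q$ has mean $(2q-1)/(\ell+2)$. Hence
$$G_{3\ell+1}=-\frac{\ell\,\eta^2}{4(\ell+2)^2}\int_0^1\frac{2q-1}{4-q^2}\,dq+O(\eta^3).$$
The integral equals $\frac14\ln\frac{256}{243}>0$, so $G_{3\ell+1}<0$ for small $\eta$. ∎

This violation is tiny, and one might hope that an approximate form of optimism would still yield (2). The next construction rules that out.

## 3.2 Free and Paid Actions

Let $M=2\tau$ and $x_j=(j,j)$. The state $x_j$ can be reached only through $j$ consecutive upward moves. We call $x_0,\dots,x_m$, with $m=\tau-2$, the *path*. An agent that leaves the path cannot return to it within the episode. We ignore states that cannot be reached from $s_0$.

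**Example (path).** Fix an integer $1\le K<\mathcal A$ and a number $v\in(0,1/4)$.

- At $x_j$ with $j<m$, the *free* actions $1,\dots,K$ have reward $0$. The other, *paid* actions have reward $-v$.
- At $x_m$, the *safe* action 1 has reward $v$. The *risky* action 2 has reward $v+\frac14$ if the state moves up and $v-\frac14$ if it moves down. Other actions have reward $-\frac12$.
- At every other state, action 1 has reward $0$ and other actions have reward $-\frac12$.

Write $q=p_{x_m,2}$. In every model, states off the path have value zero and greedy action 1, and
$$V(x_m)=v+\tfrac12(q-\tfrac12)_+.\tag{4}$$
Call a model *hopeful* if $q>1/2$ and *doubtful* if $q<1/2$. An episode is named after its sample. At $x_m$, the agent takes the risky action in hopeful episodes and the safe action in doubtful ones. If $q$ is uniform, the expected shortfall of the safe action is $\frac12\mathbb E(q-\frac12)_+=\frac1{16}$.

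Define the *limit agent* to sample and act like Thompson sampling, except at $x_0,\dots,x_{m-1}$. There, in a doubtful episode, it takes the free action with the largest sampled probability of moving up. In a hopeful episode, it maximizes this probability over all actions.

**Lemma 3.2.** *For any fixed prior and any $L$, Thompson sampling and the limit agent can be coupled so that their first $L$ episodes coincide with probability tending to one as $v\to0$.*

*Proof.* For $j<m$, we have $Q(x_j,a)=p_{x_j,a}V(x_{j+1})-v\mathbf 1\{a>K\}$. Consider a model whose probabilities $p_{s,a}$ are distinct and lie in $(0,1)$.

If the model is doubtful, backward induction gives $0<V(x_j)\le v$. Paid actions then have negative value, and the best free action is optimal.

If the model is hopeful, each $V(x_j)$ has a positive limit as $v\to0$. For small $v$, the optimal action is then the one that maximizes $p_{x_j,a}$.

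By dominated convergence, the prior probability of a model on which the two agents differ tends to zero. The result follows from (F2) and a union bound. ∎

If a good free action is already known, the effect takes only a short calculation to exhibit.

**Theorem 3.3 (four actions).** *For every $\tau\ge3$, there is a ring MDP with $M=2\tau$, four actions, and a beta prior with integer parameters such that, at $t=\tau-2$,*
$$\Delta_t^2/I_{t,\tau}\ge1.02^{\tau-2}/200.$$

*Proof.* Take the path example with $K=1$. Give the free actions $\mathrm{Beta}(9N,N)$ priors, the paid and risky actions uniform priors, and all other pairs $\mathrm{Beta}(N,N)$ priors.

In a doubtful episode, the agent moves up with probability $0.9$ at each step. Hence $\Delta_t\ge0.9^m/32$.

In a hopeful episode, the limit agent takes the free action only if its sample exceeds three uniform samples. As $N\to\infty$, its probability of moving up tends to
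$$0.9^3\cdot0.9+(1-0.9^3)\cdot0.5=0.7916,$$
independently across steps. By Lemma 2.1,
$$I_{t,\tau}\le\tfrac13\,\mathbb P(\text{the risky action is taken})+\tfrac1{2N+1}.$$
Letting $v\to0$ and then $N\to\infty$, the right-hand side tends to $0.7916^m/6$. The resulting lower bound on the ratio tends to $\frac3{512}(0.81/0.7916)^m>1.02^m/200$. ∎

## 3.3 The Uniform Prior

Under the uniform prior, the agent must discover good free actions for itself. We make the free actions few enough to be learned quickly, and the paid actions so numerous that the sampled best one is usually untried. The tendency of Thompson sampling to keep choosing new actions is known from many-armed bandits (Russo and Van Roy, 2022). Here it is switched on by the sampled value of a distant state.

**Theorem 3.4 (persistent pessimism).** *For all sufficiently large $\tau$ and all $\mathcal A$ with $\tau^4\le\mathcal A\le(5/4)^\tau$, there are a ring MDP with $M=2\tau$ and the uniform prior, and an episode $\ell<\mathcal A$, such that at $t=\ell\tau+\tau-2$,*
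$$G_t\le-\frac1{256},\qquad\Delta_t\ge\frac1{128},\qquad I_{t,(\ell+1)\tau}\le\frac{21\,\tau\ln\mathcal A}{\mathcal A}.$$

*Proof.* Take the path example with $K=16m$, and consider the first $L=\lfloor\mathcal A/6\rfloor$ episodes. For large $\tau$, we have $L\ge\mathcal A/7$ and
$$\mathcal A-K-L\ge4L,\qquad L\ge2048\,m^3\ln K,\qquad\frac{4mK}{\mathcal A}+L\Big(\frac34\Big)^m\le\frac1{128}.\tag{5}$$
The first two steps concern the limit agent.

**Step 1: hopeful episodes rarely reach $x_m$.** For $j<m$, let $a_j^*$ maximize the true $p_{x_j,a}$ over all actions. The process $\mathbb P(a^*_j\le K\mid H_{\ell\tau})$ is a nonnegative martingale with mean $K/\mathcal A$. Let $\zeta$ be the first episode at whose start one of these $m$ martingales exceeds $1/4$, capped at $L$. Doob's maximal inequality gives $\mathbb P(\zeta<L)\le4mK/\mathcal A$.

Let $N_j$ count the hopeful episodes before $\zeta$ that reach $x_j$. For $j<m$, divide these visits into three kinds, according to the action taken.

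*(i) A free action.* Given $H_{\ell\tau}$, the event that episode $\ell$ is hopeful and reaches $x_j$ is independent of the sample at $x_j$. When $\ell<\zeta$, that sample favors a free action with probability at most $1/4$. The expected number of such visits is therefore at most $\mathbb E[N_j]/4$.

*(ii) A paid action already tried at $x_j$.* Let $U_\ell$ be the set of these actions at the start of episode $\ell$. By (F2), the expected number of such visits is at most
$$\sum_{\ell<L}\mathbb P(\ell<\zeta,\ a^*_j\in U_\ell).$$
Paid actions are used only in hopeful episodes. Each event in the sum thus requires that $a_j^*$ was selected, as an untried paid action, at one of the $N_j$ visits. At any such visit there are at least $\mathcal A-K-L\ge4L$ untried paid actions, and they are exchangeable by (F1). The selected one is therefore $a_j^*$ with conditional probability at most $1/(4L)$. Each term is at most $\mathbb E[N_j]/(4L)$, and the sum is at most $\mathbb E[N_j]/4$.

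*(iii) An untried paid action.* The remaining visits number at least $\mathbb E[N_j]/2$ in expectation. Each leaves the path with conditional probability $1/2$.

It follows that $\mathbb E[N_{j+1}]\le\frac34\mathbb E[N_j]$. By (5),
$$\mathbb P(\text{the risky action is taken within }L\text{ episodes})\le\mathbb P(\zeta<L)+\mathbb E[N_m]\le\tfrac1{128}.\tag{6}$$

**Step 2: doubtful episodes usually reach $x_m$.** Fix $j<m$. Let $b^*$ be the best free action at $x_j$, and let $p^*$ be its probability of moving up. Then $\mathbb E[1-p^*]=1/(K+1)$.

Let $W_\ell$ be the event that episode $\ell$ is doubtful and reaches $x_j$. Given $H_{\ell\tau}$, this event is independent of the true and sampled probabilities at $x_j$. On $W_\ell$, the agent therefore makes one Thompson sampling pull in the $K$-armed Bernoulli bandit formed by the free actions.

Let $e_\ell$ be the expected regret of such a pull, and let $i_\ell$ be its information gain about $b^*$, both given $H_{\ell\tau}$. Russo and Van Roy (2016) show that $e_\ell^2\le Ki_\ell/2$ for every $K$-armed bandit with rewards in $[0,1]$ and every prior. The chain rule gives $\sum_\ell\mathbb E[\mathbf 1_{W_\ell}i_\ell]\le\mathbb H(b^*)=\ln K$, since all other observations contribute nonnegative terms.

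By the Cauchy–Schwarz inequality, the expected number of doubtful episodes that leave the path at $x_j$ is at most
$$L\,\mathbb E[1-p^*]+\sum_{\ell<L}\mathbb E[\mathbf 1_{W_\ell}e_\ell]\le\frac L{K+1}+\sqrt{\tfrac12KL\ln K}.$$
By (5), the sum over $j<m$ is at most $L/8$. Each episode is doubtful with probability $1/2$, by (F2). In expectation, at least $3L/8$ episodes are therefore doubtful and reach $x_m$.

**Step 3: choosing an episode.** By Lemma 3.2, choose $v$ so that the two agents differ with probability at most $1/128$. We now consider Thompson sampling. By (6), it takes the risky action within $L$ episodes with probability at most $1/64$.

Let $u_\ell$ be the probability that episode $\ell$ is doubtful and reaches $x_m$ with the risky action still untried. Each $u_\ell$ is at most $1/2$, and their average is at least $\frac38-\frac1{64}\ge\frac14$. Hence at least $L/3$ episodes have $u_\ell\ge1/8$.

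In such an episode, let $t=\ell\tau+m$. While the risky action is untried, $q$ is conditionally uniform. So (4) gives
$$\Delta_t\ge\frac{u_\ell}{16}\ge\frac1{128},\qquad G_t\le\frac14\cdot\frac1{64}-\frac{u_\ell}{16}\le-\frac1{256}.$$

Finally, the agent uses at most $\tau$ state-action pairs in phase $m$: two at $x_m$, and one at each of the other $\tau-2$ reachable states. The last phase reveals nothing. By (1),
$$\sum_{\ell<L}I_{\ell\tau+m,(\ell+1)\tau}\le\tau\ln L.$$
One of the episodes selected above therefore has $I_{t,(\ell+1)\tau}\le3\tau\ln(L)/L\le21\tau\ln(\mathcal A)/\mathcal A$. ∎

To see that (2) is false, take $\mathcal A=\tau^5$ and $\delta=1/\mathcal A$, and let $\tau\to\infty$. Then $g(\delta)\tau^2\to0$, so the left-hand side is at least $128^{-2}-o(1)$. The right-hand side is $O(\ln^2\tau/\tau)$.

The behavior behind the theorem is notable in itself. The agent reaches $x_m$ in a constant fraction of its first $\lfloor\mathcal A/6\rfloor$ episodes, on average. An action there has prior probability $1/2$ of being optimal. With probability at least $63/64$, the agent never tries it during that time.

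# 4 The Information Ratio

## 4.1 An Upper Bound

In the path example, the uncertainty that causes the shortfall lies in phases that have already passed. A window of $\tau$ timesteps reaches the same phases of the next episode. The following result shows that this always suffices for our class of priors.

Let $D_\ell=\sum_{t=\ell\tau}^{(\ell+1)\tau-1}\Delta_t$ be the regret of episode $\ell$, and let
$$B=10\,\tau^3\ln(2\mathcal{SA}).$$

**Theorem 4.1 (information ratio).** *Consider Thompson sampling in an episodic MDP with independent Dirichlet priors whose parameters are at least one. For every time $t$ in episode $\ell$,*
$$D_\ell^2\le B\,I_{t,t+\tau}/\tau.$$
*Consequently,*
$$\sum_{t=\ell\tau}^{(\ell+1)\tau-1}\Gamma_{\tau,t}\le B.$$

*Proof.* For pairs outside the last phase, let $n_\ell(s,a)$ be the sum of the posterior parameters at the start of episode $\ell$. Define
$$c_\ell(s,a)=\frac{d(s,a)-1}{n_\ell(s,a)},\qquad X_\ell(\sigma)=\max_{s,a}\frac{\mathbf d_{\rm KL}\big(\bar\rho_\ell(\cdot|s,a)\,\|\,\sigma(\cdot|s,a)\big)}{c_\ell(s,a)}.$$
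By part 2 of Lemma 2.1, $\mathbb E\,e^{X_\ell(\hat\rho_\ell)/2}\le2\mathcal{SA}$. Jensen's inequality gives
$$\mathbb E[X_\ell(\hat\rho_\ell)]\le\Lambda:=2\ln(2\mathcal{SA}).\tag{7}$$

Let $P^\pi_\sigma$ be the distribution of an episode's trajectory under policy $\pi$ and model $\sigma$. Let $C_\ell^{i,j}(\pi)$ be the expected sum of $c_\ell$ over phases $i,\dots,j-1$, under $P^\pi_{\bar\rho_\ell}$. Write $t=\ell\tau+k$, $\pi=\pi_{\hat\rho_\ell}$, and $\pi'=\pi_{\hat\rho_{\ell+1}}$, and set
$$J=\mathbb E\big[C_\ell^{k,\tau-1}(\pi)\big],\qquad J'=\mathbb E\big[C_{\ell+1}^{0,k}(\pi')\big].$$
By (F3) and part 1 of Lemma 2.1,
$$J+J'\le3I_{t,t+\tau}.\tag{8}$$

Shortfalls telescope, so $D_\ell$ equals $\mathbb E[V_\rho(s_0)]$ minus the expected return of the episode. By (F2), the first term equals $\mathbb E[V_{\hat\rho_\ell}(s_0)]$. Returns lie in $[0,\tau]$, so (F3) gives
$$D_\ell\le\tau\,\mathbb E\big[\mathrm{TV}(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_\ell})\big],\tag{9}$$
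where $\mathrm{TV}$ is total variation distance. Let $\mathrm{TV}_k$ denote this distance for the first $k$ transitions.

Consider the hybrid model that uses $\bar\rho_\ell$ before phase $k$ and $\hat\rho_\ell$ from phase $k$ on. Under $\pi$, its distance from $P^\pi_{\hat\rho_\ell}$ is $\mathrm{TV}_k(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_\ell})$. By the chain rule, the KL-divergence of $P^\pi_{\bar\rho_\ell}$ relative to the hybrid is at most $X_\ell(\hat\rho_\ell)C_\ell^{k,\tau-1}(\pi)$. Pinsker's inequality, Cauchy–Schwarz, and (7) yield
$$\mathbb E\big[\mathrm{TV}(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_\ell})\big]\le\mathbb E\big[\mathrm{TV}_k(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_\ell})\big]+\sqrt{\Lambda J/2}.\tag{10}$$

The remaining term concerns phases before time $t$. We transfer it to the next episode:
$$\begin{aligned}
\mathbb E\big[\mathrm{TV}_k(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_\ell})\big]
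&\overset{(a)}=\mathbb E\big[\mathrm{TV}_k(P^{\pi'}_{\hat\rho_{\ell+1}},P^{\pi'}_{\bar\rho_\ell})\big]\\
&\le\mathbb E\big[\mathrm{TV}_k(P^{\pi'}_{\hat\rho_{\ell+1}},P^{\pi'}_{\bar\rho_{\ell+1}})\big]+\mathbb E\big[\mathrm{TV}_k(P^{\pi'}_{\bar\rho_{\ell+1}},P^{\pi'}_{\bar\rho_\ell})\big]\\
&\overset{(b)}\le\sqrt{\Lambda J'/2}+\sqrt{J'/2}.
\end{aligned}\tag{11}$$
Equality (a) holds because $(H_{\ell\tau},\hat\rho_\ell)$ and $(H_{\ell\tau},\hat\rho_{\ell+1})$ have the same distribution, by (F2).

For (b), apply Pinsker's inequality and the chain rule to each term, with $P^{\pi'}_{\bar\rho_{\ell+1}}$ as the first argument of the divergence. The first term is then bounded as in (10). For the second, each row receives at most one observation in episode $\ell$, so part 3 of Lemma 2.1 gives
$$\mathbf d_{\rm KL}\big(\bar\rho_{\ell+1}(\cdot|s,a)\,\|\,\bar\rho_\ell(\cdot|s,a)\big)\le c_{\ell+1}(s,a).$$

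Since $\Lambda\ge2\ln12>4$, we have $\Lambda+(\sqrt\Lambda+1)^2\le\frac{10}3\Lambda$. Combining (8)–(11) with Cauchy–Schwarz,
$$D_\ell^2\le\tau^2\cdot\frac{10}3\Lambda\cdot\frac{J+J'}2\le5\Lambda\tau^2I_{t,t+\tau}=B\,I_{t,t+\tau}/\tau.$$

If $D_\ell=0$, all ratios in the episode vanish. Otherwise, the weights $w_t=\Delta_t/D_\ell$ are nonnegative and sum to one, and $\Gamma_{\tau,t}\le Bw_t^2$. ∎

The bound carries over to the quantized target of Section 2.4. Let $h$ be the binary entropy function.

**Corollary 4.2.** *In a ring MDP with beta parameters at least one and the $\delta$-quantized target, there are tolerances $\epsilon_t\ge0$ such that, summing over any one episode,*
$$\sum_t\Gamma_{\tau,\epsilon,t}\le B,\qquad\sum_t\epsilon_t\le\sqrt{B\,h(\delta)}.$$

*Proof.* Quantization reduces the information in one transition by $\mathbb E[h(\mathbb E[p|\chi])-h(p)]$. This is at most $h(\delta)$, because $|\mathbb E[p|\chi]-p|\le\delta\le\frac12$ and $|h(x)-h(y)|\le h(|x-y|)$. Thus $I_{t,t+\tau}\le I^\chi_{t,t+\tau}+\tau h(\delta)$. Theorem 4.1 gives
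$$\Delta_t\le w_t\sqrt{B\,I^\chi_{t,t+\tau}/\tau}+w_t\sqrt{B\,h(\delta)},$$
with $w_t=0$ if $D_\ell=0$. Take $\epsilon_t$ to be the second term. ∎

By comparison, (3) gives $6\tau^5\ln(2\mathcal{SA}/\delta)$ for the sum of ratios, and it rests on the conjecture.

For an agent that retains the posterior, Lu et al. (2023, Section 4.4) bound regret by $\sqrt{\mathbb I(\chi;\rho)\sum_{t<T}\Gamma_{\tau,\epsilon,t}}+\sum_{t<T}\epsilon_t$. Since $\mathbb I(\chi;\rho)\le\mathcal{SA}\ln(1/\delta)$, we obtain, for $T$ a multiple of $\tau$,
$$\mathrm{Regret}(T)\le\tau\sqrt{10\,\mathcal{SA}\,T\ln(1/\delta)\ln(2\mathcal{SA})}+T\sqrt{10\,\tau\,h(\delta)\ln(2\mathcal{SA})}.$$
Their method therefore delivers their regret rate for ring MDPs without the conjecture, and with a factor of $\tau$ to spare. We do not claim that this is the best available regret bound for Thompson sampling. The contribution is the bound on the multi-step ratio.

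## 4.2 Lower Bounds

We next show that the exponent of $\tau$ cannot be reduced.

**Theorem 4.3 (tightness).** *Consider ring MDPs with $M=2\tau$.*

1. *For all sufficiently large $\tau$ and all $\mathcal A\ge\tau^4$, there are rewards and a time $t$ such that Thompson sampling with the uniform prior has $\Gamma_{\tau,t}\ge\tau^3/1024$.*
2. *For all $\tau\ge6$ and $\mathcal A\ge2^{15}$, there are rewards and a beta prior with parameters at least one such that every agent has $\Gamma_{\tau,0}\ge\tau^3\log_2(\mathcal A)/25$.*

*Proof.* In both parts, extend the path to $x_0,\dots,x_{\tau-1}$ and give every action at $x_0$ reward zero. States off the path will have value zero, so that $Q_\rho(x_0,a)=p_{x_0,a}V_\rho(x_1)$.

**Part 1.** Let $K=\tau^2$ and $L=\lfloor\mathcal A/6\rfloor$. At $x_j$ with $j\ge1$, the first $K$ actions have reward $\frac12$. Off the path, action 1 has reward $0$. Call these state-action pairs *preferred*. All other actions outside $x_0$ have reward $-\frac12$.

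For $j\ge1$, we have $\frac12\le V_\rho(x_j)\le\frac\tau2$. Always taking the best preferred action shows that
$$\mathbb E[V_\rho(x_1)]\ge\frac12\sum_{i=0}^{\tau-2}\Big(\frac K{K+1}\Big)^i\ge\frac\tau4.$$

At $x_0$, the agent takes the action with the largest sampled probability of moving up. As in Step 1(ii) of Theorem 3.4, the probability that this action has been tried before episode $\ell<L$ is at most $L/(\mathcal A-L)\le1/5$.

If the action is untried, its probability of moving up has conditional mean $1/2$, while $\max_ap_{x_0,a}$ has conditional mean at least $3/4$. Both are conditionally independent of $V_\rho(x_1)$. Hence, for every $\ell<L$,
$$\Delta_{\ell\tau}\ge\frac14\Big(\frac\tau4-\frac15\cdot\frac\tau2\Big)\ge\frac\tau{32}.$$

We now bound the information gain. The state $x_0$ contributes at most $1/3$ per episode. There are at most $2\tau^3$ preferred pairs, and by (1) they contribute at most $2\tau^3\ln L$ over $L$ episodes.

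Any other action can be greedy only at a state $x_j$ where all $K$ preferred samples are at most $1-2/\tau$. By (F2), this has probability at most $e^{-2\tau}$ for each $j$. Some $\ell<L$ therefore satisfies
$$I_{\ell\tau,(\ell+1)\tau}\le\frac13+\frac{2\tau^3\ln L}L+\tau e^{-2\tau}\le1,$$
and for this episode $\Gamma_{\tau,\ell\tau}\ge\tau^3/1024$.

**Part 2.** Let the reward be $1$ at $x_1,\dots,x_{\tau-1}$ and $0$ elsewhere. With $\beta=\log_2\mathcal A$, give the actions at $x_0$ $\mathrm{Beta}(1,\beta)$ priors, and all other pairs $\mathrm{Beta}(N,1)$ priors.

Each $p_{x_0,a}$ exceeds $1/2$ with probability $1/\mathcal A$ and has mean at most $1/16$. For any first action,
$$\mathbb E\big[\max_ap_{x_0,a}-p_{x_0,A_0}\big]\ge\tfrac12(1-e^{-1})-\tfrac1{16}\ge\tfrac14.$$
As $N\to\infty$, $\mathbb E[V_\rho(x_1)]\to\tau-1>4\tau/5$. For large $N$, independence gives $\Delta_0\ge\tau/5$, and Lemma 2.1 gives $I_{0,\tau}\le\frac1{\beta+2}+\frac\tau N\le\frac1\beta$. ∎

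Here $\mathcal S=2\tau^2$. Part 1, with $\mathcal A=\tau^4$, matches Theorem 4.1 up to a factor $O(\ln\tau)$. Part 2 matches it up to a constant whenever $\mathcal A\ge\tau$. Up to a factor of four, both also bound $\Gamma_{\tau,\epsilon,t}$ from below, for every target determined by $\rho$ and every $\epsilon_t\le\Delta_t/2$.

## 4.3 Within Versus Across Episodes

The dependence on $\mathcal A$ in Theorem 3.4 is also nearly the largest possible.

**Theorem 4.4.** *For Thompson sampling in a ring MDP with the uniform prior, and every time $t$ in episode $\ell$,*
$$\Delta_t^2\le24\,\tau^2\,\mathcal{SA}\,\ln(2\mathcal{SA})\ln(\ell+2)\;I_{t,(\ell+1)\tau}.$$

*Proof.* In the last phase, $\Delta_t=0$. In any other phase, Lemma 2.1 gives $I_{t,(\ell+1)\tau}\ge\frac1{3(\ell+2)}$.

We use the notation from the proof of Theorem 4.1. For $j\le\ell$, let $J_j=\mathbb E[C_j^{0,\tau-1}(\pi_{\hat\rho_j})]$. With $\pi=\pi_{\hat\rho_\ell}$,
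$$D_\ell\le\tau\,\mathbb E\big[\mathrm{TV}(P^\pi_{\hat\rho_\ell},P^\pi_{\bar\rho_j})+\mathrm{TV}(P^\pi_{\bar\rho_j},P^\pi_\rho)\big]\le2\tau\sqrt{\Lambda J_j/2}.$$
The second inequality follows as in (10), because both $\hat\rho_\ell$ and $\rho$ are distributed like $\hat\rho_j$ given $H_{j\tau}$.

Summing reciprocal counts gives $\sum_{j\le\ell}J_j\le\mathcal{SA}\ln(\ell+2)$. Choosing the smallest $J_j$,
$$\Delta_t^2\le D_\ell^2\le\frac{2\tau^2\Lambda\,\mathcal{SA}\ln(\ell+2)}{\ell+1}.$$
The result follows from $\ell+2\le2(\ell+1)$. ∎

To compare the two ratios, take $\tau=\lceil\log_{5/4}\mathcal A\rceil$, $M=2\tau$, and the uniform prior. Consider the worst case over rewards and over the first $\mathcal A$ episodes. By Theorems 3.4 and 4.4, the within-episode ratio is $\mathcal A$, up to factors polylogarithmic in $\mathcal A$. By Theorem 4.1, the $\tau$-information ratio is $O(\ln^4\mathcal A)$.

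# 5 Closing Remarks

It is natural to choose an information horizon just long enough to cover the consequences of the current action. Our examples show that this can be far too short. In the path example, the consequences of the decision at $x_m$ are observed after one timestep. Yet its shortfall is offset only by information about earlier phases, gained in a later episode.

Several questions remain. Under the uniform prior, our bounds on the $\tau$-information ratio differ by a logarithm, and our counterexample to (2) uses polynomially many actions. We do not know whether (2) holds for that prior with a bounded number of actions. Theorem 4.1 also relies on the fact that one observation moves a Dirichlet posterior only slightly. Whether the $\tau$-information ratio of Thompson sampling is polynomially bounded for all independent priors is left open.

# Appendix A: Information and Concentration

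*Proof of Lemma 2.1.*

**Part 1.** Estimates of this kind appear in Lu and Van Roy (2019) and Lu et al. (2023). Bounding KL-divergence by $\chi^2$-divergence,
$$\mathbb I(p;y)=\mathbb E[\mathbf d_{\rm KL}(p\|\bar p)]\le\sum_i\frac{\mathrm{Var}(p_i)}{\bar p_i}=\frac{d-1}{n+1}.$$
For the lower bound, let $\psi$ be the digamma function and let $f(x)=\psi(x+1)-\ln x$. We use the standard relations
$$\mathbb E[-p_i\ln p_i]=\frac{\alpha_i}n\big(\psi(n+1)-\psi(\alpha_i+1)\big),\qquad\frac1{2x}-\frac1{12x^2}\le f(x)\le\frac1{2x}.$$
Since $\alpha_i\ge1$ and $d\ge2$,
$$\mathbb I(p;y)=\sum_i\frac{\alpha_i}nf(\alpha_i)-f(n)\ge\frac1n\Big(\frac{5d}{12}-\frac12\Big)\ge\frac{d-1}{3n}.$$

**Part 2.** We use a standard dilation argument for log-concave densities. In the coordinates $\theta_i=\ln(p_i/p_d)$, $i<d$, the density is proportional to $\prod_ip_i^{\alpha_i}$. It is therefore proportional to $e^{-F(\theta)}$, where $F=n\,\mathbf d_{\rm KL}(\bar p\|p)$.

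The function $F$ is a positive multiple of a log-sum-exp function plus an affine function, so it is convex. It vanishes at the point $\theta_0$ corresponding to $\bar p$. Hence $F((\theta+\theta_0)/2)\le F(\theta)/2$, and
$$\int e^{-F(\theta)/2}d\theta\le\int e^{-F((\theta+\theta_0)/2)}d\theta=2^{d-1}\int e^{-F(\theta)}d\theta.$$
Thus $\mathbb E[e^{F/2}]\le2^{d-1}$. Jensen's inequality for $x\mapsto x^{1/(d-1)}$ gives the claim.

**Part 3.** If $y=i$, then $\mathbb E[p|y]-\bar p=(\mathbf 1_i-\bar p)/(n+1)$, where $\mathbf 1_i$ is the $i$th unit vector. Since $\bar p_i\ge1/n$, the $\chi^2$ bound gives
$$\mathbf d_{\rm KL}(\mathbb E[p|y]\,\|\,\bar p)\le\frac{1/\bar p_i-1}{(n+1)^2}\le\frac1{n+1}.\qquad∎$$
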